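# A short proof of the minimax rates at a power-law Darcy minimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Schubr's minimax rates for a linear conductivity functional in the Darcy problem on the unit ball of $\mathbb R^d$. The reference potential is $(|x|^p-1)/p$ with $p\ge4$ even, and the functional has a smooth compactly supported weight that is nonzero at the origin. The rate is $N^{-(2s+d)/(4s+4p)}$, $\sqrt{\log N/N}$ or $N^{-1/2}$ according as $d<2p$, $d=2p$ or $d>2p$. We obtain it in the linearized experiment for every Sobolev smoothness $s\ge0$, and in the nonlinear experiment for radial conductivities near one when $s>d/2+2$. A finite difference replaces the moment corrections. One nonnegative alternative gives all three lower bounds. The nonlinear upper bound follows by plugging in a Fourier sum, with no pilot, sample splitting or stability estimate.

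## 1 Setting and results

At a Darcy minimum of order $p$, the rate for a conductivity functional changes form in dimension $2p$. All three forms come from a single integral, that of $(a^2+|x|^2)^{-p}$ over the unit ball. We bound the risk from above and below in terms of this integral, so the proof never separates cases. The nonlinear upper bound is then deduced from the linearized one.

The rates are due to Schubr [9], and we work in the setting of that paper.

Write $B_r$ for the open ball of radius $r$ about zero in $\mathbb R^d$, where $d\ge2$, and let $\Omega=B_1$. For an even integer $p\ge4$ set

$$u_0(x)=\frac{|x|^p-1}{p},\qquad b=\nabla u_0=|x|^{p-2}x,\qquad g=\operatorname{div}b=(d+p-2)|x|^{p-2}.$$

A positive conductivity $f$ determines $u_f\in H_0^1(\Omega)$ through $\operatorname{div}(f\nabla u_f)=g$. The linearization at $f=1$ sends $h\in L^2(\Omega)$ to the solution $Ah\in H^1_0(\Omega)$ of

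$$\Delta Ah=-\operatorname{div}(hb).$$

We observe $Y(\varphi)=\langle\mu,\varphi\rangle+N^{-1/2}\mathbb W(\varphi)$ for $\varphi\in L^2(\Omega)$, where $\mathbb W$ is Gaussian white noise. Let $\psi\in C_c^\infty(\Omega)$ satisfy $\psi(0)\ne0$. The linearized experiment has $\mu=Ah$, target $\int h\psi$ and parameter set $\|h\|_{H^s(\Omega)}\le\eta$. The nonlinear experiment has $\mu=u_f$ and target $\Phi(f)=\int f\psi$. Risk means minimax expected absolute error, and the rate is

$$\mathfrak r_N=\begin{cases}N^{-(2s+d)/(4s+4p)},&d<2p,\\ \sqrt{\log N/N},&d=2p,\\ N^{-1/2},&d>2p.\end{cases}$$

Throughout, $N$ is large. Constants in $\lesssim$ and $\asymp$ do not depend on $N$, on the unknown parameter or on the test function $\beta$ below.

**Theorem 1.** *Let $s\ge0$ and $\eta>0$. The linearized risk is $\asymp\mathfrak r_N$. The lower bound persists when $h$ is required to be radial and supported in a prescribed ball $B_r\subset\Omega$.*

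**Theorem 2.** *Let $s>d/2+2$, and let $\eta>0$ be fixed and sufficiently small. The nonlinear risk over radial positive $f$ with $\|f-1\|_{H^s}\le\eta$ is $\asymp\mathfrak r_N$. The lower bound needs only $s>d/2$, and it also holds without the restriction to radial $f$.*

These are Theorems 1 and 2 of [9], with the unspecified large smoothness there replaced by an explicit condition independent of $p$. The proof in [9] adapts the methods of Liu, Chang and Hu [7, §4] for nondegenerate minima. It cancels the moments of an adjoint defect by inverting a Gram matrix. It uses three lower-bound constructions, one of them spread over about $\log N$ annuli. Its nonlinear estimator corrects a minimum-distance pilot on a split sample and requires a stability inequality for the inverse problem. None of these steps occurs below.

We do retain from [9] the use of an approximate adjoint solution, the estimates that Lemma 1 asks of it, and the exact linearization by the reciprocal conductivity. The role of the adjoint transport equation goes back to Nickl and Paternain [8], and the matching of linear estimators with one-dimensional subproblems is the theme of Donoho [5]. The devices we substitute have classical sources. Approximation by $I-(I-T)^m$, with $T$ a translation, is standard in proofs of Jackson's theorem [4]. Our alternative is shaped like the truncated test functions of Aubin [1] and of Brezis and Nirenberg [3]. The last section follows the plug-in principle of Goldstein and Messer [6] and of Bickel and Ritov [2]. No result of these works is assumed. We use only basic facts about Sobolev spaces and Pinsker's inequality.

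All the proofs use the quantities

$$a=N^{-1/(2s+2p)},\qquad \omega(x)=(a^2+|x|^2)^{1/2},\qquad S=\int_\Omega\omega^{-2p}.$$

Polar coordinates give $S\asymp a^{d-2p}+\int_a^1r^{d-2p-1}\,dr$. Since $a^{s+p}=N^{-1/2}$, it follows that

$$\sqrt{S/N}\asymp\mathfrak r_N,\qquad a^{d/2-p}\lesssim\sqrt S,\qquad a^{s+d/2}\lesssim\mathfrak r_N.\tag{1}$$

## 2 An adjoint potential from one finite difference

**Lemma 1.** *Let $s\ge0$. For large $N$ there is a linear map $\beta\mapsto w_\beta$ from $C_c^2(\Omega)$ to $H_0^2(\Omega)$ such that, for every $h\in H^s(\Omega)$,*

$$\|\Delta w_\beta\|_2\lesssim\sqrt S\,\|\beta\|_{C^2},\tag{2}$$

$$\Big|\int_\Omega h\,(\beta-b\cdot\nabla w_\beta)\Big|\lesssim a^{s+d/2}\,\|h\|_{H^s}\|\beta\|_{C^2}.\tag{3}$$

*Proof.* Extend $\beta$ by zero. The construction will be linear, so in the estimates we take $\|\beta\|_{C^2}=1$. Put $\Lambda=x\cdot\nabla-(p-2)$, so that $b\cdot\nabla(|x|^{2-p}v)=\Lambda v$ away from the origin. Define

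$$W(x)=-\int_1^\infty t^{1-p}\beta(tx)\,dt.$$

Then

$$\Lambda W=-\int_1^\infty\frac{d}{dt}\big(t^{2-p}\beta(tx)\big)\,dt=\beta.$$

The function $W$ vanishes outside any ball about zero that contains the support of $\beta$. Since $p\ge4$ and $\beta(tx)=0$ for $t>1/|x|$, differentiation under the integral gives, on $\Omega$,

$$|W|+|\nabla W|\lesssim1,\qquad |D^2W|\lesssim\int_1^{1/|x|}t^{3-p}\,dt\le\log\frac1{|x|}.\tag{4}$$

In particular $W\in C^1\cap H^2$. Fix $\chi\in C_c^\infty(B_2)$ equal to one on $B_1$, and let $U=\chi(\cdot/a)W$. By (4),

$$\|D^iU\|_2\lesssim a^{d/2-i}\qquad(i=0,1,2).\tag{5}$$

The exact adjoint solution $|x|^{2-p}W$ is in general singular at zero. We move the central piece $U$ off the origin before multiplying by $|x|^{2-p}$. Let $m=\lceil s\rceil$, $z=(3a,0,\dots,0)$ and $Tv(x)=v(x-z)$, and set

$$w_\beta=|x|^{2-p}\big(W-(I-T)^{m+1}U\big).\tag{6}$$

The bracket is $W-U$ plus a fixed linear combination of $TU,\dots,T^{m+1}U$. Each of these functions vanishes on $B_a$, and each has compact support in $\Omega$ once $(3m+5)a<1$. Thus $w_\beta\in H_0^2(\Omega)$.

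By (4), $|D^i(W-U)|\lesssim|x|^{-i}$ for $i\le2$. The Laplacian of $|x|^{2-p}(W-U)$ is therefore $O(|x|^{-p})$ and vanishes on $B_a$, so its $L^2$ norm is $O(\sqrt S)$. For $1\le j\le m+1$, the product rule and (5) give

$$\|\Delta(|x|^{2-p}T^jU)\|_2\lesssim\sum_{i=0}^2a^{i-p}\|D^iU\|_2\lesssim a^{d/2-p}.$$

With (1), this proves (2).

Since $\Lambda W=\beta$, the defect $\beta-b\cdot\nabla w_\beta$ equals $\Lambda(I-T)^{m+1}U$. The identity $\Lambda T^j=T^j(\Lambda+j\,z\cdot\nabla)$ and the binomial formula turn this into

$$\beta-b\cdot\nabla w_\beta=(I-T)^mV,\qquad V=(I-T)\Lambda U-(m+1)\,T(z\cdot\nabla U).$$

We have $|z|=3a$, and $|x|\le2a$ on the support of $U$. Hence $\|V\|_2\lesssim\|U\|_2+a\|\nabla U\|_2\lesssim a^{d/2}$. Extend $h$ to $\tilde h\in H^s(\mathbb R^d)$ with comparable norm. The defect is supported in $\Omega$, so the left side of (3) is

$$\big|\langle(I-T^{-1})^m\tilde h,V\rangle\big|\lesssim a^s\|\tilde h\|_{H^s}\,a^{d/2},$$

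by Plancherel's theorem and $|1-e^{iz\cdot\xi}|^m\le2^{m-s}(3a|\xi|)^s$. □

The equation for $Ah$ gives $\langle Ah,\Delta w_\beta\rangle=\int h\,b\cdot\nabla w_\beta$. We therefore estimate $\int h\beta$ by $\widehat L(\beta)=Y(\Delta w_\beta)$. The error

$$Z(\beta)=\widehat L(\beta)-\int_\Omega h\beta$$

is linear in $\beta$. Its mean is bounded by (3), and its variance is $\|\Delta w_\beta\|_2^2/N$. By (1) and (2), uniformly for $h$ in a bounded subset of $H^s(\Omega)$,

$$\mathbb E\,Z(\beta)^2\lesssim\mathfrak r_N^2\,\|\beta\|_{C^2}^2\qquad\text{for all }\beta\in C_c^2(\Omega).\tag{7}$$

The case $\beta=\psi$ is the upper bound in Theorem 1.

## 3 One alternative for all dimensions

We recall Le Cam's two-point argument. Suppose that two parameters have targets $\tau_0,\tau_1$ and means with $N\|\mu_1-\mu_0\|_2^2\le1$. Their laws $P_0,P_1$ have Kullback–Leibler divergence at most $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Every estimator $\hat\tau$ then satisfies

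$$\mathbb E_0|\hat\tau-\tau_0|+\mathbb E_1|\hat\tau-\tau_1|\ge|\tau_1-\tau_0|\int\min(dP_0,dP_1)\ge\tfrac12|\tau_1-\tau_0|.\tag{8}$$

For a radial $h\in C(\overline\Omega)$ with profile $h(t)$,

$$Ah(x)=\int_{|x|}^1t^{p-1}h(t)\,dt,\tag{9}$$

because the right side vanishes on $\partial\Omega$ and has gradient $-hb$.

After changing the sign of $\psi$ if necessary, choose $\rho>0$ so that $\psi\ge\psi(0)/2>0$ on $B_\rho$ and $B_\rho$ lies in the prescribed ball. Fix a radial $\zeta\in C_c^\infty(B_\rho)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{\rho/2}$. Put

$$H=\zeta\,\omega^{-2p}.$$

We need three estimates. First, $\omega^{-2p}$ is radially decreasing, so

$$\int H\psi\gtrsim\int_{B_{\rho/2}}\omega^{-2p}\ge(\rho/2)^dS.$$

Second, (9) and $t^{p-2}\le(a^2+t^2)^{p/2-1}$ give

$$0\le AH(x)\le\int_{|x|}^\infty t\,(a^2+t^2)^{-p/2-1}\,dt=\frac{\omega(x)^{-p}}p,$$

and hence $\|AH\|_2\le\sqrt S$.

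Third, $\omega^{-2p}$ is smooth and homogeneous of degree $-2p$ in $(a,x)\ne0$, and $a\le\omega\le\sqrt2$ on $\Omega$. Thus $|D^jH|\lesssim\omega^{-2p-j}\le a^{-p-j}\omega^{-p}$ for each integer $j\ge0$, and $\|H\|_{H^j}\lesssim a^{-p-j}\sqrt S$. Interpolation between consecutive integers yields

$$\|H\|_{H^s}\lesssim a^{-p-s}\sqrt S=\sqrt{NS}.$$

For a small fixed $\gamma>0$, the nonnegative radial function $h_N=\gamma H/\sqrt{NS}$ therefore satisfies

$$\|h_N\|_{H^s}\le\eta/2,\qquad N\|Ah_N\|_2^2\le1,\qquad\int h_N\psi\gtrsim\sqrt{S/N}\asymp\mathfrak r_N.\tag{10}$$

Applying (8) to $0$ and $h_N$ completes the proof of Theorem 1. □

## 4 The nonlinear radial experiment by plug-in

For $s>d/2$ there is $M$ such that $\|v\|_\infty\le M\|v\|_{H^s}$ and $\|v_1v_2\|_{H^s}\le M\|v_1\|_{H^s}\|v_2\|_{H^s}$ on $\Omega$. Take $\eta\le1/(4M)$, and change parameter to $h=1-1/f$. The geometric series

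$$h=-\sum_{n\ge1}(1-f)^n,\qquad f-1=\sum_{n\ge1}h^n$$

give two implications. If $\|f-1\|_{H^s}\le\eta$, then $\|h\|_{H^s}\le2\eta$ and $|h|\le1/2$. If $\|h\|_{H^s}\le\eta/2$, then $f>0$ and $\|f-1\|_{H^s}\le\eta$. For radial $f$, formula (9) gives $f\nabla(u_0+Ah)=f(1-h)b=b$, whose divergence is $g$. Hence

$$u_f=u_0+Ah.\tag{11}$$

For the lower bound, compare $f=1$ with $f_N=1/(1-h_N)$. By (10) and (11), $f_N$ belongs to the radial class and (8) applies. Since $f_N-1\ge h_N$, and both sides are supported where $\psi>0$,

$$\Phi(f_N)-\Phi(1)\ge\int h_N\psi\gtrsim\mathfrak r_N.$$

This proves the lower bound on the radial class, and so on every class containing it.

Now let $s>d/2+2$. By (11), subtracting the known function $u_0$ from the data produces the linearized experiment with parameter $h$. We form $\widehat L$ from these data, and (7) holds uniformly over the radial class.

Fix $\kappa\in C_c^\infty(\Omega)$ equal to one on the support of $\psi$, and put

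$$q=\kappa h,\qquad\beta=\psi f^2.$$

Both functions are supported in a fixed compact subset of $\Omega$ and are uniformly bounded in $H^s(\Omega)$. Extended by zero, they are uniformly bounded in $H^s$ of the torus $\mathbb R^d/(2\pi\mathbb Z)^d$, where we now take norms and inner products. Let $(\phi_k)_{k\in\mathbb Z^d}$ be the real orthonormal trigonometric basis. Let $\Pi$ be the projection onto frequencies $|k|\le K$, where $K=\mathfrak r_N^{-1/(2s)}$. The $H^s$ bounds and the embedding $H^s\subset C^2$ give

$$\|(I-\Pi)q\|_2^2+\|(I-\Pi)\beta\|_2^2\lesssim K^{-2s}=\mathfrak r_N,\qquad\|\Pi\beta\|_{C^2}\lesssim\|\beta\|_{H^s}\lesssim1.\tag{12}$$

Choose $F\in C_c^\infty(\mathbb R)$ with $F(t)=1/(1-t)$ for $|t|\le1/2$. The estimator is

$$\widehat\Phi=\int_\Omega\psi\,F(\hat q),\qquad\hat q=\sum_{|k|\le K}\widehat L(\kappa\phi_k)\,\phi_k.$$

It is a continuous function of finitely many linear observations. On the support of $\psi$ we have $F(q)=f$ and $F'(q)=f^2$, so Taylor's formula gives

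$$|\widehat\Phi-\Phi(f)|\le|\langle\hat q-q,\beta\rangle|+C\|\hat q-q\|_2^2.\tag{13}$$

Since $\langle q,\phi_k\rangle=\int_\Omega h\kappa\phi_k$,

$$\hat q-q=\sum_{|k|\le K}Z(\kappa\phi_k)\,\phi_k-(I-\Pi)q.$$

The sum has $O(K^d)$ terms, each with $\|\kappa\phi_k\|_{C^2}\lesssim K^2$. By (7), (12) and $d+4<2s$,

$$\mathbb E\|\hat q-q\|_2^2\lesssim K^{d+4}\mathfrak r_N^2+\mathfrak r_N\le2\mathfrak r_N.$$

For the first term of (13), linearity of $Z$ gives, almost surely,

$$\langle\hat q-q,\beta\rangle=Z(\kappa\Pi\beta)-\langle(I-\Pi)q,(I-\Pi)\beta\rangle.$$

The function $\kappa\Pi\beta$ depends on the unknown $f$, but it is not random, so (7) applies to it. Together with (12) and the Cauchy–Schwarz inequality, this gives $\mathbb E|\langle\hat q-q,\beta\rangle|\lesssim\mathfrak r_N$. Both terms of (13) thus have expectation $O(\mathfrak r_N)$, uniformly in $f$, and Theorem 2 follows. □
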